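# Minimax-Optimal Personalized ULDP Mechanisms without Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

ULDP (utility-optimized local differential privacy) protects only the sensitive values in a data domain. Murakami and Kawamoto proposed a personalized ULDP mechanism for users who each have a secret set of sensitive values. Their bound on its $l_1$ loss contains a term that depends on the collector's background knowledge and does not vanish as the number of users grows.

We remove this term, in the same data model and with the same formal privacy guarantees. We give a one-round mechanism that uses no background knowledge, and prove that its sample complexity is optimal for every privacy budget $\epsilon$, even among fully interactive protocols. With $k$ values, $s$ common sensitive values, at most $m$ secret values per user, and $\epsilon\le1$, the number of users needed for loss $\alpha$ is

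$$\Theta\Big(\frac{k}{\alpha^2\epsilon}+\frac{(s+m)^2}{\alpha^2\epsilon^2}+\frac{m\ln k}{\epsilon^2}\Big).$$

On large alphabets we also find the leading constant of the minimax loss. It is the same as when all users share one public set of $s+m$ sensitive values.

## 1 Introduction

Under LDP (local differential privacy) [2], users randomize their data before a collector sees them. For $\epsilon\le1$, this raises the cost of estimating a distribution on $k$ values from order $k/\alpha^2$ users to order $k^2/(\alpha^2\epsilon^2)$. Murakami and Kawamoto [1] showed that most of the increase can be avoided when few values are sensitive. Their notion, ULDP, allows the other values to be disclosed.

The problem is harder when the sensitive values are personal. A user cannot announce which region she wants protected if that region is her home. The PUM (personalized ULDP mechanism) of [1] therefore replaces such a value by a tag $\bot_j$, such as "home", before randomizing. The collector estimates the distribution $\mathbf r$ of the tagged data. It then spreads the mass of each tag according to a guess $\hat\pi_j$ of the distribution $\pi_j$ behind that tag. Theorem 1 of [1] states that

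$$l_1(\hat p,p)\le l_1(\hat{\mathbf r},\mathbf r)+\sum_j\hat{\mathbf r}(\bot_j)\,l_1(\hat\pi_j,\pi_j).\tag{1}$$

More users do not make the second term vanish, and in the worst case the PUM is inconsistent (Proposition 3). Plain LDP is consistent, but its cost is quadratic in $k$. We show that consistency and the utility of ULDP can be obtained together.

**Related work.** For a public sensitive set, Acharya et al. [3] proved that the sample complexity has order $k/(\alpha^2\epsilon)+s^2/(\alpha^2\epsilon^2)$ when $\epsilon=O(1)$. Yoon et al. [4] determined the exact asymptotic constant for the squared $l_2$ loss, again for a public set. Ye and Barg [5] obtained exact constants under plain LDP, and Gu et al. [6] assigned different public budgets to different values. These results do not cover sensitive sets that the collector does not know. For that setting, (1) is the closest result of which we are aware.

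We use several existing ideas. Our data report adapts the utility-optimized RAPPOR of [1], and our estimator uses inverse-probability weighting [7]. Sets of size $m$ are known to be aggregable under LDP with error growing like $\sqrt m$ [8]; we use a simple variant of the hypercube sampling in [2] for this. Our formula for the constant is a large-alphabet $l_1$ analogue of the saddle-point problem in [4]. The main lower bound follows the van Trees method [9], with a one-dimensional Gaussian comparison in the spirit of Caffarelli [10].

**Our contributions.**

- We propose the *PUM with set reports*. A small random fraction of the users report privately on their sensitive sets instead of their data. The collector uses these reports to correct the counts of disclosed values.
- We determine the sample complexity of personalized ULDP for every $\epsilon>0$, up to universal constants (Theorem 1).
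- We show that on large alphabets secret personal sets have the same minimax loss as one public set, up to a factor $1+o(1)$ (Theorem 2). This gives a necessary and sufficient condition for matching non-private estimation (Corollary 1).
- We show that replacing the tags by a finer encoding of the datum is not enough. Protocols that only check whether the user's own datum is sensitive can lose a factor of order $\sqrt k$ (Proposition 3).

All proofs are in the appendices.

**Cautions and limitations.** As in the model of [1, Section 2.1], the data are i.i.d. and the sensitive sets are arbitrary but fixed. Thus a user's datum does not depend on her set. Section 5 explains what remains true without this assumption.

A protected output of our mechanism carries some information, limited by $\epsilon$, about which personal value the user holds. The PUM retains only the tag. The example in Proposition 3(i) shows that consistency requires some such information.

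The utility guarantee needs a known bound on the set sizes, although the privacy guarantee does not. Reports have $O(k)$ bits. Our results are theoretical, and we report no experiments.

## 2 Preliminaries

### 2.1 Notations

The domain $\mathcal X$ has $k$ elements. The common sensitive set $\mathcal X_S$ has $s\ge0$ elements, and $\mathcal X_N=\mathcal X\setminus\mathcal X_S$. User $i\in[n]$ has a secret set $S_i\subseteq\mathcal X_N$ with $|S_i|\le m$, and a datum $X_i$. The data are i.i.d. with unknown distribution $p$.

Put $t=s+m$. We assume $m\ge1$, $k\ge4$, $t\le k/2$ and $\epsilon>0$. We write

$$u=e^\epsilon-1,\qquad \lambda=1-e^{-\epsilon},\qquad \sigma^2=\frac1{u\lambda}=\frac{e^\epsilon}{(e^\epsilon-1)^2},$$

$$\Psi^2=\frac k\lambda+t^2\sigma^2,\qquad n_0=\Psi^2+\sigma^2m\ln k,\qquad \zeta=\min\Big\{\frac t{k\lambda},\frac{e^\epsilon}t\Big\}.$$

Considering $\epsilon\le1$ and $\epsilon>1$ separately shows that $\zeta\le e$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $f\sim g$ if $f/g\to1$.

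### 2.2 Privacy Measures

**Definition 1 (Personalized ULDP).** A nonnegative function $q(x,S)$ is

- *protected* if $q(x,S)\le e^\epsilon q(x',S')$ for all $(x,S)$ and $(x',S')$;
- *invertible* if it is a constant multiple of $\mathbf 1\{x=x_0,\ x_0\notin S\}$ for some $x_0\in\mathcal X_N$.

A mechanism $Q(y|x,S)$ provides *personalized $\epsilon$-ULDP* if $Q(y|\cdot)$ is protected or invertible for each output $y$.

This implies both guarantees proved for the PUM in [1, Section 5.2]. Each user has ULDP with sensitive set $\mathcal X_S\cup S_i$, and changing her set changes the probability of a protected output by a factor of at most $e^\epsilon$. Moreover, an invertible output says nothing about the set except that the disclosed value lies outside it. The PUM satisfies Definition 1 under any fixed tagging rule. If only $S=\emptyset$ is allowed, Definition 1 is ordinary ULDP.

Our lower bounds allow interaction. A *protocol* produces a transcript $Y$ in a finite set, with a law of the form $\prod_iq_i(y|x_i,S_i)$. We require each factor $q_i(y|\cdot)$ to be protected or invertible. The product form holds for fully interactive protocols [11], in which a user may be queried adaptively many times.

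### 2.3 Utility Measures

Let $l_1(\hat p,p)=\sum_x|\hat p(x)-p(x)|$. The minimax loss is

$$R_n(s,m)=\inf\ \sup_{p}\ \sup_{|S_1|,\dots,|S_n|\le m}\mathbb E\,l_1(\hat p,p).$$

The infimum is over protocols for sets of size at most $m$, and over estimators $\hat p(Y)$.

Our benchmark is $R_n(t,0)$, the minimax loss under ULDP with one public sensitive set of size $t$. Giving all users the same known set of size $m$ shows that

$$R_n(t,0)\le R_n(s,m).\tag{2}$$

## 3 PUM with Set Reports

For $x\in\mathcal X_N$, let $w(x)$ be the fraction of users with $x\in S_i$. Put $w(x)=1$ on $\mathcal X_S$. Then $p$ splits into a hidden part and a part that may be disclosed:

$$h(x)=p(x)w(x),\qquad r(x)=p(x)(1-w(x)).$$

Estimating all of $h$ would incur LDP noise in $k$ coordinates. However, $\sum_{x\in\mathcal X_N}w(x)\le m$, so $w$ is close to $1$ on at most about $t$ values. On the other values we can use $p=r/(1-w)$. The error in $w(x)$ is then multiplied by $p(x)$, so summing over $x$ produces no factor $k$.

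### 3.1 Definition

Fix a disclosure probability $d\in(0,\lambda)$ and a fraction $\delta\in(0,1/4]$. Let $\gamma=d/((1-d)u)\in(0,1)$. Let $\nu$ be the law of a random subset of $\mathcal X$ that contains each value independently with probability $\gamma$.

Let $\beta=\arcsin(m^{-1/2})$. For $z\in\{\pm1\}^{\mathcal X}$ and $|S|\le m$, put

$$f_S(z)=(\cos\beta)^{m-|S|}\sin\Big(\beta\sum_{x\in S}z_x\Big),$$

where $0^0=1$. For larger sets put $f_S=0$.

**Definition 2 (PUM with set reports).** On input $(x,S)$, the $(d,\delta)$-*sPUM* outputs a sign vector $z$, a subset $B\subseteq\mathcal X$, or the value $x$ itself, with probabilities

$$\begin{aligned}
Q(z|x,S)&=\delta\,2^{-k}\big(1+\tfrac\lambda2f_S(z)\big),\\
Q(B|x,S)&=(1-\delta)(1-d)\,\nu(B)\big(1+u\,\mathbf 1\{x\in B\cap(\mathcal X_S\cup S)\}\big),\\
Q(x|x,S)&=(1-\delta)\,d\,\mathbf 1\{x\notin\mathcal X_S\cup S\}.
\end{aligned}$$

We call a sign vector a *set report*, and the other outputs *data reports*.

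### 3.2 Privacy Properties

**Proposition 1.** *The sPUM provides personalized $\epsilon$-ULDP for sets of every size. The likelihood ratios of a set report are at most $\min\{e^\epsilon,3\}$.*

### 3.3 Distribution Estimation

Let $n'=(1-\delta)n$, $L=1/(d(1-\gamma))$ and $\mu=\frac\lambda2\sin\beta\,(\cos\beta)^{m-1}$. From the reports $Y_1,\dots,Y_n$, the collector computes

$$\hat r(x)=\frac{\#\{i:Y_i=x\}}{dn'},\qquad
\hat h(x)=\frac L{n'}\sum_{i:\,Y_i\text{ a subset}}\big(\mathbf 1\{x\in Y_i\}-\gamma\big),$$

$$\hat w(x)=\frac1{\delta\mu n}\sum_{i:\,Y_i\text{ a sign vector}}(Y_i)_x\qquad(x\in\mathcal X_N).$$

It forms the set $\hat H=\mathcal X_S\cup\{x\in\mathcal X_N:\hat w(x)>1-\delta\}$ and returns

$$\hat p(x)=\begin{cases}\hat r(x)+\hat h(x)&(x\in\hat H),\\ \hat r(x)/(1-\hat w(x))&(x\notin\hat H).\end{cases}\tag{3}$$

## 4 Utility Analysis

For $0<d<\lambda$ and $0\le a\le1$, define

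$$V(d,a)=\frac{1-(1-a)d}{e^\epsilon d(\lambda-d)},\qquad F(d,a)=t\sqrt{V(d,a)}+\sqrt{\frac{k(1-a)}d},$$

$$\Phi=\min_{0<d<\lambda}\ \max_{0\le a\le1}F(d,a).$$

Here $a$ represents the total hidden mass. The minimum exists because $F(d,1)$ diverges at both endpoints. Lemma 1 shows that $\Psi\le\Phi\le\sqrt6\,\Psi$. Unless stated otherwise, the sPUM uses a minimizing $d$ and the estimator (3).

**The general case.** The following bound replaces (1).

**Proposition 2 ($l_1$ loss of the sPUM).** *If $n\ge6n_0$, then for every $p$ and all sets $S_i$ of size at most $m$,*

$$\mathbb E\,l_1(\hat p,p)\le\sqrt{\frac2{\pi n}}\,\Phi\left[1+C\left(\delta+\sqrt{\frac\zeta{\delta^3}}+\sqrt{\frac{n_0}n}+\Big(\frac kt\Big)^{1-\delta^4n/(132n_0)}\right)\right].$$

Its order is optimal for all parameters.

**Theorem 1 (Sample complexity).** *There is a universal $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, the least $n$ with $R_n(s,m)\le\alpha$ is*

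$$\Theta\left(\frac{k}{\alpha^2(1-e^{-\epsilon})}+\frac{e^\epsilon}{(e^\epsilon-1)^2}\Big(\frac{(s+m)^2}{\alpha^2}+m\ln k\Big)\right).$$

*The implied constants are universal. The sPUM with $\delta=1/4$ attains the bound.*

Its leading constant is optimal when $\zeta$ is small.

**Theorem 2 (Leading constant).** *Along any sequence of parameters $(k,s,m,\epsilon,n)$ with $\zeta\to0$ and $n/n_0\to\infty$,*

$$R_n(s,m)\ \sim\ R_n(s+m,0)\ \sim\ \sqrt{\frac2{\pi n}}\,\Phi.$$

*The sPUM with $\delta=\min\{1/4,\ \zeta^{1/5}+(n_0/n)^{1/5}\}$ attains this loss.*

Since $\zeta^2\le e^\epsilon/(k\lambda)$, the condition $\zeta\to0$ holds whenever $\epsilon$ is fixed and $k\to\infty$, however $s$ and $m$ vary. It also holds if $t=o(k)$ and $\epsilon$ is bounded away from zero. We do not determine the constant when $\zeta$ stays bounded away from zero.

**The high privacy regime.** For $\epsilon\le1$, Theorem 1 gives the formula in the abstract. Its first two terms are the rate of [3] for a public set of size $t$. The third is the cost of locating the values that most users hide. It does not depend on $\alpha$, and it is absorbed by the second term once $t\ge\ln k$.

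For fixed $\epsilon$, Lemma 1(a) makes the constant explicit in two ranges:

$$\Phi\sim\sqrt{k/\lambda}\quad\text{if }t^2/k\to0,\qquad\qquad\Phi\sim2t\sigma\quad\text{if }t^2/k\to\infty.$$

**The low privacy regime.** For a public set with $s\ll k$ and $\epsilon=\ln k$, Murakami and Kawamoto nearly attain the non-private loss, which is asymptotic to $\sqrt{2k/(\pi n)}$. The same loss is attainable with secret sets, often with a much smaller budget.

**Corollary 1.** *Suppose $t=o(k)$ and $n/n_0\to\infty$. Then $R_n(s,m)\sim\sqrt{2k/(\pi n)}$ if and only if $\epsilon\to\infty$ and $(s+m)^2=o(ke^\epsilon)$.*

**Mechanisms without set reports.** Call a protocol *flag-based* if each factor $q_i(y|x,S)$ depends only on $x$ and $\mathbf 1\{x\in S\}$. An example is the natural repair of the PUM that uses a separate tag for each value.

**Proposition 3.**

(i) *For every $n$, every PUM of [1] with any fixed estimator has worst-case expected loss at least $1$.*

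(ii) *Every flag-based protocol has worst-case expected loss at least $c\min\{1/k,\ k\sigma/\sqrt n\}$, even for $m=1$.*

For fixed $\epsilon$, $t=O(\sqrt k)$ and large $n$, flag-based protocols thus have loss $\Omega(k/\sqrt n)$. The sPUM has loss $O(\sqrt{k/n})$.

## 5 Discussions

**On dependence between data and sets.** In location data, a user may be especially likely to be inside her own sensitive set. Suppose that users are independent but each pair $(X_i,S_i)$ has an arbitrary law. Let $h(x)$ and $r(x)$ be the average probabilities of holding $x$ as a sensitive and as a non-sensitive value, and let $p=h+r$.

Proposition 1 is unaffected, but the ratio in (3) can be inconsistent. The estimator $\hat r+\hat h$, computed from the same reports, remains unbiased. For $d=\lambda/2$, the variance bounds (6) below give it expected loss $O\big((k\sigma+\sqrt{k/\lambda})/\sqrt n\big)$, still without background knowledge.

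No worst-case gain over LDP is possible in this larger model. If $S_i=\{X_i\}\cap\mathcal X_N$, every output is protected, and the protocol is an $\epsilon$-LDP protocol on all $k$ values.

**On the secrecy requirement.** The lower bound in Theorem 2 uses only ULDP for one known set. The theorem therefore also holds for any weaker requirement on the secrecy of the sets, provided that each user retains ULDP.

## 6 Conclusion

In the model of [1], distribution estimation with secret sensitive sets needs no background knowledge. A one-round mechanism has optimal sample complexity at every privacy level. On large alphabets, its loss matches the best loss for a public sensitive set, including the leading constant.

## References

[1] T. Murakami and Y. Kawamoto. Utility-optimized local differential privacy mechanisms for distribution estimation. *USENIX Security*, 2019. arXiv:1807.11317.

[2] J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

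[3] J. Acharya, K. Bonawitz, P. Kairouz, D. Ramage, and Z. Sun. Context-aware local differential privacy. *ICML*, 2020.

[4] S.-M. Yoon, H.-Y. Park, S.-H. Nam, and S.-H. Lee. Fundamental limit of discrete distribution estimation under utility-optimized local differential privacy. arXiv:2509.24173, 2025.

[5] M. Ye and A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. arXiv:1810.07283, 2018.

[6] X. Gu, M. Li, L. Xiong, and Y. Cao. Providing input-discriminative protection for local differential privacy. arXiv:1911.01402, 2019.

[7] D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[8] M. Zhou, T. Wang, T-H. H. Chan, G. Fanti, and E. Shi. Locally differentially private sparse vector aggregation. arXiv:2112.03449, 2021.

[9] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

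[10] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[11] M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[12] L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 2010.

[13] C. Dwork, G. Rothblum, and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

## Appendix A Properties of $\Phi$

The function $dV(d,a)$ increases in $d$, since its derivative has the sign of $1-(1-a)\lambda>0$. Its limit at $d=0$ is $1/u$. Hence

$$V(d,a)\ge\frac1{du}\ge\sigma^2.\tag{4}$$

Let $g_a(y)=y(u-y)/(1+ay)$ on $[0,u]$. Then $g_a''(y)=-2(1+au)/(1+ay)^3<0$, and

$$\frac1{V(d,a)}=(1-d)\,g_a\Big(\frac d{1-d}\Big).\tag{5}$$

The right side is a perspective of a concave function. So $1/V$ is concave in $d\in[0,\lambda]$, where we give it the value $0$ at the endpoints.

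**Lemma 1.**

(a) *For $0<\xi<1$,*
$$\max\{\Psi,\,2t\sigma\}\le\Phi\le\sqrt{\frac k{(1-\xi)\lambda}}+\frac{t\sigma}{\sqrt{\xi(1-\xi)}}.$$
*In particular, $\Phi\le\sqrt6\,\Psi$.*

(b) *For all $d\in(0,\lambda)$ and $a\in[0,1)$, we have $t/(d\lambda)\le\zeta F(d,a)^2/(1-a)$.*

(c) *For $0<\delta\le1/4$ there is $a\in[\delta,1-\delta]$ such that $F(d,a)\ge(1-2\delta)\Phi$ for all $d$.*

*Proof.* (a) By (4), $F(d,0)\ge t\sigma+\sqrt{k/\lambda}\ge\Psi$. For $d=(1-\xi)\lambda$ we have $V(d,a)\le V(d,1)=\sigma^2/(\xi(1-\xi))$. This gives the upper bound, and also $F(d,1)\ge2t\sigma$ for every $d$. The last claim follows from $\xi=1/2$ and Cauchy–Schwarz.

(b) Use $F^2\ge k(1-a)/d$ for the first term in the definition of $\zeta$. For the second, use $F^2\ge t^2/(du)$ and $u/\lambda=e^\epsilon$.

(c) The function $F$ is continuous, concave in $a$, and convex in $d$ by (5). Since $[0,1]$ is compact, Sion's minimax theorem gives $a^*$ with $\inf_dF(d,a^*)=\Phi$. Take $a=(1-2\delta)a^*+2\delta\cdot\frac12$, and use concavity and $F\ge0$. ∎

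## Appendix B Properties of the sPUM

### B.1 Privacy Analysis

*Proof of Proposition 1.* Since $f_S$ is odd and $|f_S|\le1$, the set reports have nonnegative probabilities with sum $\delta$. Since $(1-d)(1+u\gamma)=1$, the data reports have total probability $1-\delta$ for every input.

A disclosed value is invertible. A subset has likelihood ratios at most $1+u=e^\epsilon$. A sign vector has likelihood ratios at most $(1+\lambda/2)/(1-\lambda/2)$. This is at most $3$, and at most $1/(1-\lambda)=e^\epsilon$. ∎

### B.2 Moments of the Estimates

**Lemma 2.** *The estimates $\hat r$, $\hat h$ and $\hat w$ are unbiased. With $a=\sum_xh(x)$,*

$$\operatorname{Var}\hat r(x)\le\frac{r(x)}{dn'},\qquad\operatorname{Var}\hat h(x)\le\frac{V(d,a)+h(x)/d}{n'}.\tag{6}$$

*For $x\in\mathcal X_N$,*

$$\operatorname{Var}\hat w(x)\le\tau:=\frac{11m}{\delta\lambda^2n},\qquad\Pr[\hat w(x)-w(x)>\delta]\le\exp\Big(-\frac{\delta^4\lambda^2n}{22m}\Big).\tag{7}$$

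*Proof.* Each estimate is a sum of independent terms. We bound its variance by the sum of their second moments. This gives the claims for $\hat r$ directly.

Averaged over users, the probability of the output $B$ is

$$(1-\delta)(1-d)\,\nu(B)\,(1+u\,h(B)),\qquad h(B)=\sum_{x\in B}h(x).$$

Put $\chi=\mathbf 1\{x\in B\}-\gamma$. Independence of the coordinates under $\nu$ gives

$$\begin{aligned}
\mathbb E_\nu[\chi\,(1+uh(B))]&=u\gamma(1-\gamma)h(x),\\
\mathbb E_\nu[\chi^2(1+uh(B))]&=\gamma(1-\gamma)\big(1+u\gamma a+u(1-2\gamma)h(x)\big).
\end{aligned}$$

We have $(1-d)u\gamma=d$ and $\gamma/(1-\gamma)=d/(e^\epsilon(\lambda-d))$. Substituting yields $\mathbb E\hat h(x)=h(x)$ and

$$n'\operatorname{Var}\hat h(x)\le V(d,a)+\frac{1-2\gamma}{1-\gamma}\cdot\frac{h(x)}d,$$

which implies (6).

For uniform $z$, we have $\mathbb Ee^{\mathrm i\beta z_x}=\cos\beta$ and $\mathbb E[z_xe^{\mathrm i\beta z_x}]=\mathrm i\sin\beta$. Therefore

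$$\mathbb E[z_xf_S(z)]=\sin\beta\,(\cos\beta)^{m-1}\,\mathbf 1\{x\in S\}.$$

So $\hat w(x)$ is unbiased, with variance at most $1/(\delta\mu^2n)$. Its summands have absolute value at most $1/(\delta\mu n)$, so Hoeffding's inequality bounds the tail by $\exp(-\delta^4\mu^2n/2)$. Finally, $(1-1/m)^{m-1}\ge1/e$ gives $\mu^2\ge\lambda^2/(11m)$. ∎

### B.3 Utility Analysis

We use the $L^1$ Berry–Esseen theorem [12]. If $Z$ is a sum of independent centered variables $Z_i$ and has variance $v^2>0$, then the Wasserstein-1 distance from $Z/v$ to the standard normal law is at most $\sum_i\mathbb E|Z_i|^3/v^3$. In particular, if $|Z_i|\le b$ for all $i$, then

$$\mathbb E|Z|\le\sqrt{2/\pi}\,v+b.\tag{8}$$

*Proof of Proposition 2.* At the minimizing $d$, both $F(d,0)$ and $F(d,1)$ are at most $\Phi$. With Lemma 1(b) at $a=0$, and $d\le\lambda\le1$, this gives

$$\frac kd\le\Phi^2,\qquad t^2V(d,1)\le\Phi^2,\qquad\max\Big\{\frac td,\frac t{\lambda^2}\Big\}\le\zeta\Phi^2.\tag{9}$$

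Since $L=1/d+dV(d,1)$, we also have $tL\le2\Phi^2$. Moreover, $\Phi^2\le6n_0\le n$.

For $x\notin\hat H$, omitting the argument $x$,

$$\hat p-p=\frac{\hat r-r+p(\hat w-w)}{1-\hat w},\qquad 0<\frac1{1-\hat w}\le\min\Big\{\frac1\delta,\ 1+\frac{|\hat w|}\delta\Big\}.$$

Hence

$$l_1(\hat p,p)\le\sum_x|\hat r-r|+\sum_{x\in\hat H}|\hat h-h|+\frac1\delta\sum_{x\in\mathcal X_N}\big(|\hat w|\,|\hat r-r|+p\,|\hat w-w|\big).\tag{10}$$

Let $H=\{x:w(x)>1-2\delta\}$. It contains $\mathcal X_S$, and $|H|\le t/(1-2\delta)\le2t$. We bound the sum over $\hat H$ by the sums over $H$ and $\hat H\setminus H$.

*The main terms.* The centered summands of $\hat r(x)$ and $\hat h(x)$ are bounded by $1/(dn')$ and $L/n'$, respectively. By (6), (8), Cauchy–Schwarz and (9),

$$\begin{aligned}
\sum_x\mathbb E|\hat r-r|+\sum_{x\in H}\mathbb E|\hat h-h|
&\le\sqrt{\frac2{\pi n'}}\left(\sqrt{\frac{k(1-a)}d}+\frac{t\sqrt{V(d,a)}}{1-2\delta}+\sqrt{\frac{2t}d}\right)+\frac{k/d+2tL}{n'}\\
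&\le\sqrt{\frac2{\pi n'}}\,\Phi\Big(\frac1{1-2\delta}+\sqrt{2\zeta}\Big)+\frac{5\Phi^2}{n'}.
\end{aligned}$$

*Wrongly selected values.* We first check that $m\ln(k/t)/\lambda^2\le3n_0$. For $\epsilon\le1$, this follows from $\lambda^{-2}=e^\epsilon\sigma^2$. For $\epsilon>1$, it follows from $m\ln(k/t)\le k$ and $\lambda>1/2$.

If $x\in\hat H\setminus H$, then $\hat w(x)-w(x)>\delta$. Cauchy–Schwarz, (6), (7) and (9) now give

$$\mathbb E\sum_{x\in\hat H\setminus H}|\hat h-h|\le e^{-\delta^4\lambda^2n/(44m)}\,\frac{k\sqrt{V(d,1)}+\sqrt{k/d}}{\sqrt{n'}}\le\frac{2\Phi}{\sqrt{n'}}\Big(\frac kt\Big)^{1-\delta^4n/(132n_0)}.$$

*The estimated weights.* By (9), $\tau\le11\zeta\Phi^2/(\delta n)\le11\zeta/\delta$. Also, $\sum_{x\in\mathcal X_N}\mathbb E\hat w(x)^2\le m+k\tau$. By Cauchy–Schwarz, the last term of (10) has expectation at most

$$\frac1\delta\left(\sqrt{\frac{m+k\tau}{dn'}}+\sqrt\tau\right)\le\frac1\delta\left(\Phi\sqrt{\frac{\zeta+\tau}{n'}}+\sqrt\tau\right)\le C\sqrt{\frac\zeta{\delta^3}}\,\frac\Phi{\sqrt n}.$$

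None of these steps requires $\hat r$, $\hat h$ and $\hat w$ to be independent of each other. Adding the three bounds, and using $n'=(1-\delta)n$ and $\Phi^2\le6n_0$, proves the proposition. ∎

## Appendix C Lemmas for the Lower Bounds

### C.1 A Scalar Bayes Bound

**Lemma 3.** *For each $\delta\in(0,1)$ there is $J_\delta<\infty$ with the following property. Let $\theta$ be uniform on $[-1,1]$. Suppose that its posterior density $f$ given an observation $Z$ is positive and smooth on $[-1,1]$, with $-(\ln f)''\le J(Z)$ and $J\ge0$. Then every estimator satisfies*

$$\mathbb E|\hat\theta(Z)-\theta|\ge(1-\delta)\sqrt{2/\pi}\,(\mathbb EJ+J_\delta)^{-1/2}.$$

*Proof.* Let $N$ and $\varphi$ be the standard normal distribution function and density. Fix $K>1$, and put $\tilde J=J+K^4$ and $M(b)=\int_0^Ke^{-by-y^2/2}\,dy$. For $v=N(b_0)\in(0,1)$, define

$$\psi_K(v)=\min\{v,1-v\}\cdot\min\Big\{\frac{M(b_0)}{1-v},\frac{M(-b_0)}v\Big\}.$$

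As $K\to\infty$, this increases to $\min\{v,1-v\}/\varphi(b_0)$, which is at most $\sqrt{\pi/2}<2$. Consequently,

$$\kappa_K:=\int_0^1\psi_K(v)\,dv\ \longrightarrow\ \int_{\mathbb R}\min\{N(b),1-N(b)\}\,db=\sqrt{2/\pi}.$$

Condition on $Z$, and let $U$ be the posterior distribution function. Fix $|x|\le1-1/K$ and put $b=-(\ln f)'(x)/\sqrt{\tilde J}$. For $|y|\le K$, the point $x+y/\sqrt{\tilde J}$ lies in $[-1,1]$. Taylor's theorem gives $f(x+y/\sqrt{\tilde J})\ge f(x)e^{-by-y^2/2}$. Integrating on each side of $x$,

$$1-U(x)\ge f(x)M(b)\tilde J^{-1/2},\qquad U(x)\ge f(x)M(-b)\tilde J^{-1/2}.$$

Let $b_0=N^{-1}(U(x))$. Since $M$ decreases, either $M(b)\ge M(b_0)$ or $M(-b)\ge M(-b_0)$. In both cases,

$$\min\{U(x),1-U(x)\}\ge\tilde J^{-1/2}\,\psi_K(U(x))\,f(x).$$

The posterior absolute loss of any estimate is at least $\int_{-1}^1\min\{U,1-U\}\,dx$. Under the posterior, $U(\theta)$ is uniform. The posterior loss is therefore at least $\kappa_KT\tilde J^{-1/2}$, where

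$$T=\Big(1-\frac2{\kappa_K}\Pr\big[|\theta|>1-1/K\,\big|\,Z\big]\Big)_+\in[0,1].$$

We have $\mathbb ET\ge1-2/(K\kappa_K)$. By Hölder's inequality,

$$\mathbb ET\le\mathbb ET^{2/3}\le\big(\mathbb E[T\tilde J^{-1/2}]\big)^{2/3}(\mathbb E\tilde J)^{1/3}.$$

So the Bayes loss is at least $\kappa_K(\mathbb ET)^{3/2}(\mathbb E\tilde J)^{-1/2}$. Take $K$ large and $J_\delta=K^4$. ∎

### C.2 A Bayes Bound under ULDP

In this subsection the domain is a disjoint union $G_1\cup G_2$ with $|G_j|=k_j\ge1$. The public sensitive set is $G_1$, and there are no personal sets.

Fix $a\in(0,1)$ and $\delta\in(0,1/4]$. Put $a_1=a$, $a_2=1-a$, and $\bar p(x)=a_j/k_j$ on $G_j$. Draw independent $\theta_x$ uniformly from $[-1,1]$, and define

$$p_\theta(x)=\bar p(x)\Big(1+\delta\theta_x-\frac\delta{k_j}\sum_{x'\in G_j}\theta_{x'}\Big)\qquad(x\in G_j).$$

Then $p_\theta(G_j)=a_j$ and $|p_\theta/\bar p-1|\le2\delta$. Given $\theta$, the data are i.i.d. from $p_\theta$.

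**Lemma 4.** *For every protocol there is $d\in(0,(1-\delta)\lambda]$ such that the following holds. Put $A_1=k_1\sqrt{V(d,a)}$ and $A_2=\sqrt{k_2(1-a)/d}$. Then for $j=1,2$ and every estimator,*

$$\sum_{x\in G_j}\mathbb E|\hat p(x)-p_\theta(x)|\ge c_\delta\Big(1-\frac1{k_j}\Big)\Big(\frac n{A_j^2}+\frac{J_\delta}{\delta^2a_j^2}\Big)^{-1/2}.\tag{11}$$

*Here $c_\delta>0$ depends only on $\delta$, and $c_\delta\to\sqrt{2/\pi}$ as $\delta\to0$. The bound holds even if $\hat p(x)$ may use all coordinates of $\theta$ other than $\theta_x$.*

*Proof. Step 1: one channel.* Let $W$ be a ULDP channel, and let $\bar W_j(y)$ be the average of $W(y|x)$ over $G_j$. Omitting outputs that never occur, define

$$I_x(W)=\sum_y\frac{(W(y|x)-\bar W_j(y))^2}{a_1\bar W_1(y)+a_2\bar W_2(y)}\qquad(x\in G_j).$$

Put $b(y)=\min_xW(y|x)$, $e_x(y)=W(y|x)-b(y)$ and $d_W=1-\sum_yb(y)$. Let $\bar e_j$ be the average of $e_x$ over $G_j$. Then $\sum_y\bar e_j(y)=d_W$, and the denominator above equals $b+a\bar e_1+(1-a)\bar e_2$.

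For $x\in G_1$, ULDP gives $0\le e_x\le ub$. Summing over $y$ shows that $d_W\le\lambda$. It also follows that the variance of $e_x$ over $G_1$ is at most $\bar e_1(ub-\bar e_1)$. By Jensen's inequality and (5),

$$\frac1{k_1}\sum_{x\in G_1}I_x(W)\le\sum_{y:\,b(y)>0}b\,g_a(\bar e_1/b)\le\frac1{V(d_W,a)}.\tag{12}$$

On $G_2$ we have $\sum_x(e_x-\bar e_2)^2\le\sum_xe_x^2\le k_2^2\bar e_2^{\,2}$. Therefore

$$\frac1{k_2}\sum_{x\in G_2}I_x(W)\le\frac{k_2d_W}{1-a}.\tag{13}$$

*Step 2: the transcript.* The likelihood is $\prod_i\ell_i(\theta,y)$, where $\ell_i=\sum_xp_\theta(x)q_i(y|x)$. For each $i$ and $\theta$, put

$$W_{i,\theta}(y|x)=q_i(y|x)\prod_{i'\ne i}\ell_{i'}(\theta,y).$$

This is the law of the transcript given $X_i=x$, so it is a ULDP channel.

Let $\bar I_x$ and $d$ be the averages of $I_x(W_{i,\theta})$ and $d_{W_{i,\theta}}$ over $i$ and $\theta$. By the concavity of $1/V$, (12) and (13) hold for these averages.

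If $d=0$, all $\bar I_x$ vanish, and we replace $d$ by $\lambda/2$. If $d>(1-\delta)\lambda$, we replace it by $(1-\delta)\lambda$. Since $dV(d,a)$ increases in $d$, this multiplies each right-hand side by at least $1-\delta$. In every case,

$$\frac1{k_j}\sum_{x\in G_j}\bar I_x\le\frac{k_j^2}{(1-\delta)A_j^2}.\tag{14}$$

*Step 3: one coordinate.* Fix $x\in G_j$. Let $\bar q_i$ be the average of $q_i(y|\cdot)$ over $G_j$, and let $\bar\ell_i=\ell_i(0,y)$. Each $\ell_i$ is affine in $\theta_x$, with slope $\delta\bar p(x)(q_i(y|x)-\bar q_i)$, and $|\ell_i/\bar\ell_i-1|\le2\delta$. Hence

$$-\frac{\partial^2}{\partial\theta_x^2}\ln\prod_i\ell_i\le J_x(y):=\frac{\delta^2\bar p(x)^2}{(1-2\delta)^2}\sum_i\frac{(q_i(y|x)-\bar q_i)^2}{\bar\ell_i^{\,2}}.$$

When taking the expectation of the $i$-th term, use $\ell_i\le(1+2\delta)\bar\ell_i$. This gives $\mathbb EJ_x\le\rho\,\delta^2\bar p(x)^2n\bar I_x$, where $\rho=(1+2\delta)/(1-2\delta)^2$.

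Given the other coordinates, $p_\theta(x)$ is affine in $\theta_x$ with slope $\delta\bar p(x)(1-1/k_j)$. Apply Lemma 3 with $Z$ consisting of $Y$ and those coordinates:

$$\mathbb E|\hat p(x)-p_\theta(x)|\ge(1-\delta)\sqrt{\frac2{\pi\rho}}\Big(1-\frac1{k_j}\Big)\Big(n\bar I_x+\frac{J_\delta k_j^2}{\delta^2a_j^2}\Big)^{-1/2}.$$

Sum over $G_j$, and use Jensen's inequality and (14). This proves (11) with $c_\delta=(1-\delta)^{3/2}\sqrt{2/(\pi\rho)}$. ∎

### C.3 A Divergence Bound

**Lemma 5.** *Let $P$ and $P'$ be the transcript laws when the inputs $(X_i,S_i)$ are i.i.d. from two given laws. Let $\ell_i(y)$ and $\ell_i'(y)$ be the means of $q_i(y|\cdot)$ under these laws. If $\ell_i\le(1+\eta)\ell_i'$ and $\ell_i'\le(1+\eta)\ell_i$ for all $i$ and $y$, then $\mathrm{KL}(P\|P')\le n\eta^2$.*

*Proof.* Let $P^{(i)}$ be the transcript law when only input $i$ is drawn from the second law. The product form gives

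$$\mathrm{KL}(P\|P')=\sum_i\mathbb E_P\ln(\ell_i/\ell_i')=\sum_i\mathrm{KL}(P\|P^{(i)}).$$

Two laws whose likelihood ratio lies in $[e^{-b},e^b]$ have divergence at most $b(e^b-1)$ [13]. Take $b=\ln(1+\eta)$. ∎

## Appendix D Proofs of the Minimax Results

We sometimes draw the sets $S_i$ at random, independently of the data given $p$. This is legitimate because the worst case over fixed sets is at least the average.

### D.1 Proof of Theorem 1

The claimed order is $\Psi^2/\alpha^2+\sigma^2m\ln k$. With $\delta=1/4$ and $\zeta\le e$, Proposition 2 gives loss at most $C\Psi/\sqrt n$ once $n\ge Cn_0$. This proves the upper bound.

For the lower bound, suppose $R_n(s,m)\le\alpha\le\alpha_0$, where $\alpha_0<1/6$ is a sufficiently small constant.

*The term $\Psi^2/\alpha^2$.* Use (2) and Lemma 4 with $k_1=t$, $k_2=k-t$, $a=1/2$ and $\delta=1/4$. Then $A_2^2\ge k/(4\lambda)$, and $A_1\ge t\sigma$ by (4). Thus

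$$R_n(s,m)\ge c\min\Big\{1,\sqrt{\frac k{n\lambda}}\Big\},\tag{15}$$

and $R_n(s,m)\ge c\min\{1,t\sigma/\sqrt n\}$ if $t\ge2$. This gives $n\ge c\Psi^2/\alpha^2$ for $t\ge2$. It does so also for $t=1$ and $\epsilon>1$, where $\sigma^2\le1/\lambda$.

Now let $t=1$ and $\epsilon\le1$, so that $s=0$ and $m=1$. Put $\Delta=\min\{1/6,\,1/(10u\sqrt n)\}$. On two values, let $p_\pm=(\frac12\pm\Delta,\frac12\mp\Delta)$. Each user takes $S_i=\{x\}$ with probability $1-1/(3p_\pm(x))\in[0,\frac12]$ for each of the two values $x$, and $S_i=\emptyset$ otherwise.

Under both hypotheses, $\Pr[X_i=x,\ x\notin S_i]=1/3$ for each of the two values. So invertible factors have equal means. The laws of $X_i$ differ by $2\Delta$ in total variation, and those of $S_i$ differ by

$$\frac{2\Delta}{3(1/4-\Delta^2)}\le3\Delta.$$

The means of a protected factor $q$ therefore differ by at most $5\Delta u\min q$. Lemma 5 bounds the divergence by $25n\Delta^2u^2\le1/4$.

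By Pinsker's inequality, the transcript laws are within total variation $1/2$. Since $l_1(p_+,p_-)=4\Delta$, the average loss is at least $\Delta$. Hence $\Delta\le\alpha$, which gives $n\ge1/(100u^2\alpha^2)\ge c\sigma^2/\alpha^2$. Together with (15), this completes the case $t=1$.

*The term $\sigma^2m\ln k$.* If $\epsilon>1$, this term is at most $\sigma^2(k+m^2)\le\Psi^2$. If $m\ge\frac14\ln k$, it is at most $4\Psi^2$. So assume $\epsilon\le1$ and $m<\frac14\ln k$.

Then $\mathcal X_N$ contains $m$ disjoint blocks of size $b=\lfloor k/(2m)\rfloor\ge\sqrt k\ge4$. Form $S$ by choosing one element uniformly and independently from each block. Give every user the set $S$, and let $p$ be uniform on $S$.

All invertible factors have mean zero. Lemma 5 therefore applies with $\eta=u$ to any two choices of $S$, and the mutual information satisfies $I(S;Y)\le nu^2$.

Guess the chosen element of each block by maximizing $\hat p$ over that block. A wrong guess contributes at least $1/m$ to the loss. For a scheme with expected loss at most $1/4$, the error probability averaged over blocks is thus at most $1/4$. Fano's inequality, applied to each block, gives

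$$I(S;Y)\ge m\big(\tfrac34\ln b-\ln2\big)\ge\tfrac m8\ln k.$$

Since $u^{-2}\ge\sigma^2/e$, we obtain $n\ge c\sigma^2m\ln k$. ∎

### D.2 Proof of Theorem 2

For the stated choice of $\delta$, we have $\delta\to0$, $\zeta/\delta^3\to0$ and $\delta^4n/n_0\to\infty$. Since $k/t\ge2$, Proposition 2 gives the upper bound. By (2), it remains to bound $R_n(t,0)$ from below.

Fix $\delta\in(0,1/4]$ and take $a$ from Lemma 1(c). Apply Lemma 4 with $k_1=t$ and $k_2=k-t$. Put

$$\Lambda=\frac{\delta^2}2\sqrt{\frac n{J_\delta}},\qquad\omega(y)=\frac y{\sqrt{1+y^2/\Lambda^2}}.$$

The right side of (11) is at least $c_\delta n^{-1/2}\omega\big((1-1/k_j)A_j\big)$. Indeed, both vanish if $k_j=1$, and otherwise $1-1/k_j\ge1/2$ and $a_j\ge\delta$.

The function $\omega$ is increasing. It is also subadditive, because $\omega(y)/y$ decreases. So the Bayes loss is at least $c_\delta n^{-1/2}\omega(F')$, where $F'=\sum_j(1-1/k_j)A_j$.

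Write $F=F(d,a)$. Since $(k_2-1)/\sqrt{k_2}\ge(k-2t)/\sqrt k$,

$$F-F'\le\sqrt{V(d,a)}+2\sqrt{t/d}.$$

From $d\le(1-\delta)\lambda$ we get $V(d,a)\le1/(\delta d\lambda)$. Lemma 1(b) and $1-a\ge\delta$ then give $V(d,a)\le\zeta F^2/\delta^2$ and $t/d\le\zeta F^2/\delta$. For $\zeta$ small enough, it follows that

$$F'\ge(1-3\sqrt\zeta/\delta)\,F\ge(1-3\sqrt\zeta/\delta)(1-2\delta)\,\Phi.$$

This bound does not depend on the protocol. Along the sequence, $\zeta\to0$, and $\Lambda/\Phi\to\infty$ because $\Phi^2\le6n_0$. Therefore

$$\liminf\frac{\sqrt n\,R_n(t,0)}\Phi\ge c_\delta(1-2\delta).$$

Letting $\delta\to0$ completes the proof. ∎

### D.3 Proof of Corollary 1

Suppose $\epsilon\to\infty$ and $t^2=o(ke^\epsilon)$. Then $\lambda\to1$, $\zeta\to0$ and $t\sigma=o(\sqrt k)$. Lemma 1(a), with $\xi\to0$ slowly, gives $\Phi\sim\sqrt k$. Theorem 2 then gives the claimed loss.

Conversely, suppose $R_n(s,m)\sim\sqrt{2k/(\pi n)}$. Eventually $n\ge k/\lambda$, so (15) shows that $\lambda$ is bounded away from zero. Thus $\zeta\to0$, and Theorem 2 gives $\Psi\le\Phi\sim\sqrt k$. Since $\Psi^2=(k+t^2/u)/\lambda$, this forces $\lambda\to1$ and $t^2=o(ku)$. ∎

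### D.4 Proof of Proposition 3

(i) Take distinct $x_1,x_2\in\mathcal X_N$. In instance $j$, let $p$ be the point mass at $x_j$, and let every user have $S_i=\{x_j\}$. Use the same tag in both instances. The reports then have the same law in both, while the two distributions are at $l_1$ distance $2$.

(ii) A flag-based protocol is a ULDP protocol on $\mathcal X_N\times\{0,1\}$ with sensitive set $G_1=\mathcal X_N\times\{1\}$. Apply Lemma 4 with $k_1=k_2=|\mathcal X_N|$, $\delta=1/4$ and $a=1/(2k_1+1)$.

Put $h(x)=p_\theta(x,1)$, $r(x)=p_\theta(x,0)$ and $p=r+h$. Since $r(x)\ge(1-a)/(2k_1)=a$ and $\sum_xh(x)=a$, we have $\sum_xh(x)/p(x)\le1$.

Let each user take $S_i=\{x\}$ with probability $h(x)/p(x)$, and $S_i=\emptyset$ with the remaining probability, independently of $X_i\sim p$. Then $(X_i,\mathbf 1\{X_i\in S_i\})$ has law $p_\theta$.

The quantity $\hat p(x)-r(x)$ estimates $h(x)$ with error $|\hat p(x)-p(x)|$, and it uses no coordinate of $\theta$ in $G_1$. By (11) and (4), the expected loss is at least

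$$c\Big(\frac n{k_1^2\sigma^2}+Ck_1^2\Big)^{-1/2}.$$

Since $k/2\le k_1\le k$, the claim follows. ∎
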